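\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\Fr}{\mathrm F}

\title{Learning Data-adaptive Non-parametric Kernels\\ in Logarithmically Many Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data-adaptive non-parametric kernel (DANK) model trains a support vector machine (SVM) together with an entry-wise rescaling of its $n\times n$ Gram matrix. Liu et al.\ showed that its objective has a Lipschitz gradient. Under their parameter scaling, this gives accuracy $\epsilon$ after $O(n/\sqrt\epsilon)$ eigendecompositions. We strengthen this result in three ways. First, we find the sharp Lipschitz constant, whose kernel-learning term is smaller by a factor of at least $n$. Second, we prove a lower curvature bound that holds even for singular Gram matrices. It makes restarted Nesterov acceleration linearly convergent, at an explicit rate, unless the learned bias is exactly $\pm1$. Third, with no such exception, we solve the model by a sequence of SVM-type quadratic programs whose length depends on an effective dimension of the kernel in place of $n$. Under the same scaling, $O(\log(n/\epsilon))$ programs suffice for every Gram matrix, and the total cost is $O(n^{2.38}\,\mathrm{polylog}(n/\epsilon))$. General cutting-plane and path-following theory gives $O(n\log(n/\epsilon))$ and $O(\sqrt n\log(n/\epsilon))$ iterations.
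\end{abstract}

\noindent{\bf Keywords:} support vector machines, non-parametric kernel learning, quadratic growth, self-concordance, effective dimension

\section{Introduction}

Learning the kernel along with the classifier removes the need to guess a good similarity measure, but it turns a quadratic program into a semi-definite one \citep{lanckriet}. The DANK model of \citet{liu} is a particularly flexible example. It replaces a Gram matrix $K$ by $F\odot K$, where the positive semi-definite (PSD) matrix $F$ is learned. A penalty with weight $\eta$ keeps $F$ near the all-one matrix, and a nuclear norm with weight $\tau\eta$ keeps its rank low. This paper asks how much more expensive the model is than a plain SVM.

\subsection{Review of Optimization for Kernel Learning}

The main theorem of \citet[Section~3.1]{liu} concerns the concave function $h$ that remains after $F$ is eliminated. It states that $\nabla h$ is Lipschitz with constant
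\begin{equation}\label{eq:L0}
L_0=\kappa n+\frac{3\kappa C^2}{4\eta}\,n\|K\|_\Fr ,
\end{equation}
where $\kappa$ bounds the kernel and $C$ is the SVM box constant. The method of \citet{nes05} then reaches accuracy $\epsilon$ in $O(C\sqrt{nL_0/\epsilon})$ iterations, each with one eigendecomposition. This line of argument was used earlier by \citet{ying} for the indefinite-kernel SVM of \citet{luss}.

We know of no later bound specific to DANK, but three general approaches are relevant.
i) First-order saddle-point methods converge at rate $O(1/t^2)$ when one side is strongly convex \citep{hamedani}, and restarted versions have recently been applied to kernel matrix learning \citep{aybat}. Linear rates require a growth condition \citep{necoara}. For the plain SVM dual this condition holds with a Hoffman constant, which depends on the geometry of the data \citep{wanglin}.
ii) Cutting-plane methods depend logarithmically on $1/\epsilon$, but their number of gradient evaluations is linear in $n$ \citep{jiang}.
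iii) Path-following methods take a number of Newton steps proportional to the square root of the barrier parameter, which is at least $n$ for an $n\times n$ PSD cone \citep{nn}. The same dependence appears in the two works closest to our algorithm: the proximal path-following method of \citet{trandinh}, which keeps simple constraints inside the Newton subproblem, and the smoothing Newton method of \citet{dai}.

\subsection{Contributions}

Our results concern the full model, including the nuclear norm and the bias constraint.
\begin{itemize}
\item In smoothness, we replace $L_0$ by $L_\star=\|K\|_2\big(1+\frac{3\kappa C^2}{4\eta}\big)$. This constant is attained up to a factor $1-\frac{\tau}{2n}$ (Theorem~\ref{thm:lip}).
\item In curvature, we show that learning $F$ creates quadratic growth. The modulus involves neither the smallest eigenvalue of $K$ nor a Hoffman constant (Theorem~\ref{thm:growth}). Restarting then turns the $O(1/t^2)$ rate into a linear one whenever the learned bias differs from $\pm1$.
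\item In complexity, we give an algorithm for all instances whose iteration count is, up to a logarithm, the square root of an effective dimension $\cN_K\le1+\frac{\kappa nC^2}{2\eta\tau}$ (Theorem~\ref{thm:main}). This is our main result.
\end{itemize}
\citet{liu} fix $\tau=0.01$ and recommend $\eta$ of order $n$. In that regime $\cN_K=O(1)$, and Table~\ref{tab} compares the bounds. Our total cost is then below $n^{2.5}$, which $\sqrt n$ Newton steps would need even at $n^2$ operations each. Costs count exact real arithmetic operations and square roots. We do not analyze rounding errors or optimize numerical constants.

\begin{table}[t]
\centering
\caption{Iteration bounds for an arbitrary Gram matrix when $\kappa,C,\tau>0$ are fixed and $\eta=\Theta(n)$.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Iterations & Main work per iteration\\
\midrule
\citet{liu} & $O(n/\sqrt\epsilon)$ & eigendecomposition\\
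Cutting planes & $O(n\log(n/\epsilon))$ & eigendecomposition\\
General path following & $O(\sqrt n\log(n/\epsilon))$ & Newton system or quadratic program\\
Theorem~\ref{thm:main} & $O(\log(n/\epsilon))$ & quadratic program in $n$ variables\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

{\bf Vectors and matrices:} $\one$ is the all-one vector, $D_a=\diag(a)$, and $\odot$ is the entry-wise product. For symmetric $M$, the eigenvalues are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, scalar functions act on $M$ through its eigenvalues, and $M_+$ is the projection onto the PSD cone.

{\bf Norms:} $\|\cdot\|_2$ is the Euclidean or spectral norm, $\|\cdot\|_\Fr$ the Frobenius norm with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_*$ the nuclear norm.

{\bf Parameters:} Throughout, $K\succeq0$, $K_{ii}\le\kappa$, $y\in\{\pm1\}^n$, $C,\eta,\epsilon>0$ and $\tau\ge0$. We put
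\[
Q=D_yKD_y,\qquad \theta=\frac\tau2,\qquad \rho=1+\frac{\kappa C^2}{4\eta},\qquad
\Lambda=\log\Big(3+n+\kappa+C+\tau+\eta+\frac1\eta+\frac1\epsilon\Big).
\]

\subsection{Paper Organization}

Section~\ref{sec:model} recalls the model and defines the effective dimension. Section~\ref{sec:first} gives the two curvature bounds and their first-order consequence. Section~\ref{sec:path} presents the path-following algorithm, Section~\ref{sec:svr} treats regression, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{The DANK Model in SVM}\label{sec:model}

This section eliminates $F$ from the model and introduces the quantity that will replace $n$ in the iteration count.

\subsection{Model Formulation}

Let $\cA=\{\alpha\in[0,C]^n:y^\top\alpha=0\}$. The DANK problem is $\max_{\alpha\in\cA}h(\alpha)$, where $h(\alpha)=\min_{F\succeq0}H(\alpha,F)$ and
\[
H(\alpha,F)=\one^\top\alpha-\tfrac12\alpha^\top(F\odot Q)\alpha+\eta\|F-\one\one^\top\|_\Fr^2+\tau\eta\|F\|_* .
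\]
We minimize $f=-h$ and write $\alpha^*$ for any solution. A point $\alpha\in\cA$ is \emph{$\epsilon$-optimal} if $f(\alpha)-f(\alpha^*)\le\epsilon$. With $B=Q^{1/2}/(2\sqrt\eta)$, define
\[
\Gamma(\alpha)=\frac{D_\alpha QD_\alpha}{4\eta},\qquad Z(\alpha)=[\,\one,\ D_\alpha B\,],\qquad
A(\alpha)=\one\one^\top+\Gamma(\alpha)=Z(\alpha)Z(\alpha)^\top .
\]
All our results exploit the fact that $Z$ is affine in $\alpha$. The formulas for the minimizer and the gradient in the next lemma are due to \citet{liu}.

\begin{lemma}\label{lem:basic}
The inner minimizer is $F(\alpha)=(A(\alpha)-\theta I)_+$, and $f(\alpha)=P(\alpha)-\one^\top\alpha-\eta n^2$, where
\begin{equation}\label{eq:P}
P(\alpha)=\eta\|F(\alpha)\|_\Fr^2=\eta\max_{S\succeq0}\big\{2\langle S,A(\alpha)-\theta I\rangle-\|S\|_\Fr^2\big\}.
\end{equation}
The function $P$ is convex on $\mathbb R^n$, with locally Lipschitz gradient $g(\alpha)=(F(\alpha)\odot Q)\alpha$. For $\alpha\in[-C,C]^n$, all entries of $A(\alpha)$ and $F(\alpha)$ lie in $[-\rho,\rho]$.
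\end{lemma}
\begin{proof}
For $F\succeq0$ we have $\|F\|_*=\tr F$, so $H=\one^\top\alpha+\eta n^2+\eta\|F\|_\Fr^2-2\eta\langle F,A-\theta I\rangle$. This gives $F(\alpha)$ and \eqref{eq:P}. The function $P$ is a maximum of convex quadratics. The map $M\mapsto\|M_+\|_\Fr^2$ has the $2$-Lipschitz gradient $2M_+$, and the chain rule gives $g$. Finally, $0\preceq F(\alpha)\preceq A(\alpha)$ and $A_{ii}\le\rho$.
\end{proof}

\subsection{Effective Dimension}

Define
\[
\cN(\alpha)=\sum_{k=1}^n\min\Big\{1,\frac{\lambda_k(A(\alpha))}{\theta}\Big\},\qquad
\cN_K=1+\sum_{k=1}^n\min\Big\{1,\frac{C^2\lambda_k(K)}{2\eta\tau}\Big\}.
\]
For $\tau=0$, each sum is read as the number of positive eigenvalues. Up to a factor of two, $\cN_K-1$ equals the degrees of freedom $\tr K(K+\lambda I)^{-1}$ of kernel ridge regression \citep{bach} at $\lambda=2\eta\tau/C^2$.

\begin{lemma}\label{lem:dim}
For $\alpha\in[-C,C]^n$ we have $\cN(\alpha)\le\cN_K\le1+\rank K$. If $\tau>0$, then also
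\[
\cN_K\le1+\frac{\kappa nC^2}{2\eta\tau},\qquad \cN(\alpha)\le1+\frac{\kappa\|\alpha\|_2^2}{2\eta\tau}.
\]
\end{lemma}
\begin{proof}
Interlacing gives $\lambda_{k+1}(A)\le\lambda_k(\Gamma)$. The matrix $\Gamma$ has the eigenvalues of $BD_\alpha^2B\preceq C^2Q/(4\eta)$, and $Q$ has those of $K$. The last two bounds follow from $\tr K\le\kappa n$ and $\tr\Gamma\le\kappa\|\alpha\|_2^2/(4\eta)$.
\end{proof}

\section{First-order Algorithm for DANK in SVM}\label{sec:first}

We bound the curvature of $f$ from above and from below, and then combine the two bounds.

\subsection{Sharp Gradient-Lipschitz Continuity}

Thresholding the eigenvalues of $A(\alpha)$ can only reduce curvature in $\alpha$. It is therefore enough to study $\tau=0$, where $f$ is a quartic polynomial.

\begin{theorem}\label{thm:lip}
On $[-C,C]^n$, and hence on $\cA$, the gradient $\nabla h$ is Lipschitz with constant
\[
L_\star=\|K\|_2+\frac{3\kappa C^2}{4\eta}\|K\|_2 .
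\]
If $\one^\top y=0$, $K=\kappa yy^\top$ and $\tau\le2n$, then every Lipschitz constant of $\nabla h$ on $\cA$ is at least $(1-\frac{\tau}{2n})L_\star$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lip}.
\end{proof}

\noindent{\bf Remark:} We have $\|K\|_2\le\|K\|_\Fr\le\kappa n$. So the first term of $L_\star$ is at most that of \eqref{eq:L0}, and the second is at least $n$ times smaller.

\subsection{Quadratic Growth and Restarted Acceleration}

The plain SVM dual is flat along the null space of $Q$. DANK behaves differently, because $F$ can respond to a change in $\alpha_i$ by rescaling its $i$-th row and column. This rescaling preserves rank, so the effect survives the nuclear norm.

Let $b$ be a multiplier of the constraint $y^\top\alpha=0$ at $\alpha^*$, that is, a bias of the learned classifier. Explicitly, the numbers $c_i=g_i(\alpha^*)-1+by_i$ satisfy
\begin{equation}\label{eq:kkt}
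c_i\ge0\ \text{ if }\alpha_i^*<C,\qquad c_i\le0\ \text{ if }\alpha_i^*>0 .
\end{equation}

\begin{theorem}\label{thm:growth}
For every $K\succeq0$, $\tau\ge0$ and $\alpha,\beta\in[0,C]^n$,
\begin{equation}\label{eq:lower}
f(\alpha)-f(\beta)-\nabla f(\beta)^\top(\alpha-\beta)\ \ge\ \frac1{32\eta n\rho^2}\sum_{i=1}^n g_i(\beta)^2(\alpha_i-\beta_i)^2 .
\end{equation}
Consequently, with $m=\big|1-|b|\big|$, every $\alpha\in\cA$ satisfies
\begin{equation}\label{eq:growth}
f(\alpha)-f(\alpha^*)\ge\frac\sigma2\|\alpha-\alpha^*\|_2^2,\qquad
\sigma=\min\Big\{\frac mC,\ \frac{m^2}{64\eta n\rho^2}\Big\}.
\end{equation}
For the bias-free model, in which $\cA$ is replaced by $[0,C]^n$, \eqref{eq:growth} holds with $m=1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

\begin{corollary}\label{cor:restart}
If $m>0$, the solution is unique, and Nesterov's method restarted every $T=\lceil\sqrt{8L_\star/\sigma}\,\rceil$ iterations halves the error between restarts. Started at $0$ with $\epsilon<nC$, it is $\epsilon$-optimal after $T\lceil\log_2(nC/\epsilon)\rceil$ iterations.
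\end{corollary}
\begin{proof}
Uniqueness follows from \eqref{eq:growth}. The method of \citet[Theorem~2]{nes05} queries only feasible points. After $T$ gradient evaluations from $\alpha_0$, its error is at most $2L_\star\|\alpha_0-\alpha^*\|_2^2/T^2$. By \eqref{eq:growth}, this is at most $\frac12(f(\alpha_0)-f(\alpha^*))$. The error at $0$ is at most $nC$, because $f$ is convex and $\nabla f(0)=-\one$.
\end{proof}

\noindent{\bf Remark:} Any positive lower bound on $\sigma$ may be used to set $T$. The large-scale model of \citet[Section~4]{liu} is bias-free, so there $\sigma$ is known in advance and linear convergence is unconditional.

With a bias, the exception $|b|=1$ cannot be removed from \eqref{eq:growth}. Take $y=(1,1,-1)$, $K=\kappa\one\one^\top$ and $3\kappa C^2\le2\eta\tau$. On $\cA$ we have $\Gamma\one=0$ and $\Gamma\preceq\theta I$, so $P$ is constant. Every feasible point with $\alpha_3=C$ is then optimal.

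\section{Path-following Algorithm for DANK in SVM}\label{sec:path}

Corollary~\ref{cor:restart} excludes $|b|=1$, and its restart period grows polynomially with $n$. This section addresses both limitations. We smooth the threshold in $F(\alpha)$ and follow the minimizer as the smoothing vanishes.

\subsection{Self-concordant Smoothing}

For $\mu\ge0$, let
\[
r_\mu(a)=\sqrt{(a-\theta)^2+4\mu},\qquad x_\mu(a)=\frac{r_\mu(a)+a-\theta}{2},\qquad s_\mu(a)=\frac{r_\mu(a)-a+\theta}{2}.
\]
Thus $x_\mu+s_\mu=r_\mu$, $x_\mu-s_\mu=a-\theta$ and $x_\mu s_\mu=\mu$. The function $x_\mu$ is the Chen--Harker--Kanzow--Smale smoothing of $(a-\theta)_+$ \citep{chenharker,kanzow}. Put $p_\mu(a)=2\int_0^ax_\mu(u)\,du$ and
\[
f_\mu(\alpha)=\eta\tr p_\mu(A(\alpha))-\one^\top\alpha-\eta n^2 ,
\]
so that $f_0=f$. For $\mu>0$, define
\[
\varphi_\mu=\frac{f_\mu}{2\eta\mu},\qquad
\|\delta\|_{\alpha,\mu}^2=\delta^\top\nabla^2\varphi_\mu(\alpha)\delta,\qquad
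\Delta_\mu(\alpha)=\varphi_\mu(\alpha)-\min_{\cA}\varphi_\mu .
\]

For given $\alpha$ and $\mu$, let $a_k$ and $u_k$ be the eigenvalues and orthonormal eigenvectors of $A(\alpha)$. Write $r_k,x_k,s_k$ for the three functions above at $a_k$, and put $X=x_\mu(A(\alpha))$. For a direction $\delta$, set
\[
\dot Z=[\,0,\ D_\delta B\,],\qquad \dot A=\dot ZZ^\top+Z\dot Z^\top,\qquad \dot A_{kl}=u_k^\top\dot Au_l .
\]
The step length of our algorithm is controlled by
\begin{equation}\label{eq:nu}
\nu_\mu(\alpha)=\sum_{k=1}^n\frac{a_k}{r_k+a_k}\ \le\ \cN(\alpha),
\end{equation}
where the inequality holds because $r_k+a_k\ge\max\{a_k,\theta\}$.

\begin{lemma}\label{lem:sc}
For $\mu>0$, the function $\varphi_\mu$ is smooth and convex on $\mathbb R^n$, and:
\begin{enumerate}
\item[(a)] it is self-concordant, that is, $|D^3\varphi_\mu(\alpha)[\delta,\delta,\delta]|\le2\|\delta\|_{\alpha,\mu}^3$;
\item[(b)] if $\mu'=\mu/(1+\gamma)$ with $\gamma>0$, then $\|\delta\|_{\alpha,\mu}\le\|\delta\|_{\alpha,\mu'}$ and
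\begin{equation}\label{eq:drift}
\big|\big(\nabla\varphi_{\mu'}(\alpha)-(1+\gamma)\nabla\varphi_\mu(\alpha)\big)^\top\delta\big|\le2\gamma\sqrt{2\nu_\mu(\alpha)}\;\|\delta\|_{\alpha,\mu}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sc}.
\end{proof}

\noindent{\bf Remark:} Part (a) follows from the calculus of \citet{nn}, and a related self-concordance property underlies \citet{dai}. The new ingredient is \eqref{eq:drift}, where general theory would have $n$ in place of $\nu_\mu(\alpha)$. The gain comes from the factorization $A=ZZ^\top$, which forces small eigenvalues of $A$ to move slowly.

\subsection{The Algorithm and Its Complexity}

As in \citet{trandinh}, we keep the simple constraints in the subproblem. A \emph{Newton step} at $\alpha\in\cA$ takes a symmetric matrix $G$ with $\nabla^2\varphi_\mu(\alpha)\preceq G\preceq2\nabla^2\varphi_\mu(\alpha)$. It returns a point of $\cA$ that minimizes
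\begin{equation}\label{eq:qp}
\cM(\beta)=\nabla\varphi_\mu(\alpha)^\top(\beta-\alpha)+(\beta-\alpha)^\top G(\beta-\alpha)
\end{equation}
over $\cA$ up to an additive error $10^{-5}$. This is an SVM dual with a general linear term.

\begin{algorithm}[t]
\caption{Path following for the DANK problem}\label{alg}
\KwIn{$K$, $y$, $C$, $\eta$, $\tau$ and the accuracy $\epsilon$}
\KwOut{An $\epsilon$-optimal $\alpha$}
Set $\alpha:=0$, $\mu:=\mu_0=5000nC/\eta$ and $\mu_{\rm end}:=\min\{1,(\epsilon/(3\eta n\rho))^2\}$\;
\While{$\mu>\mu_{\rm end}$}{
Compute a number $\hat\nu\in[1+\nu_\mu(\alpha),\,2+\nu_\mu(\alpha)]$\;
Set $\gamma:=1/(50\sqrt{\hat\nu})$ and $\mu:=\mu/(1+\gamma)$\;
Update $\alpha$ by $30$ successive Newton steps for $\varphi_\mu$\;
}
\end{algorithm}

The next lemma shows that Algorithm~\ref{alg} stays close to the path of minimizers.

\begin{lemma}\label{lem:step}
Let $\alpha\in\cA$ and $\mu>0$.
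\begin{enumerate}
\item[(a)] If $\Delta_\mu(\alpha)\le10^{-4}$ and $\gamma$ is chosen as in Algorithm~\ref{alg}, then $\Delta_{\mu/(1+\gamma)}(\alpha)\le1/144$.
\item[(b)] If $\Delta_\mu(\alpha)\le1/144$, a Newton step returns $\alpha^+$ with $\Delta_\mu(\alpha^+)\le\frac56\Delta_\mu(\alpha)+10^{-5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $K\succeq0$, all labels, and all $C,\eta,\epsilon>0$ and $\tau\ge0$, Algorithm~\ref{alg} returns an $\epsilon$-optimal point after
\[
N=O\Big(\Lambda\sqrt{\min\{\cN_K,\ 1+\Lambda\,\cN(\alpha^*)\}}\Big)
\]
Newton steps, with an absolute implied constant. Each step can be carried out with $O(\Lambda)$ sums, ordinary or entry-wise products, and inversions of $n\times n$ matrices, followed by one convex quadratic program over $\cA$ solved to constant additive accuracy.
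\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\noindent{\bf Remark:} The following cases show the size of the bound.
\begin{itemize}
\item If $\eta\tau=\Omega(\kappa nC^2)$, then $N=O(\Lambda)$ for every Gram matrix.
\item The experiments of \citet{liu} use $\tau=0.01$ and $\eta=\|\alpha_{\rm SVM}\|_2^2$, where $\alpha_{\rm SVM}$ solves the plain SVM. Then $\cN(\alpha^*)\le1+50\kappa\|\alpha^*\|_2^2/\|\alpha_{\rm SVM}\|_2^2$.
\item If $\lambda_k(K)=O(ne^{-ck})$ for a fixed $c>0$, then $\cN_K=O\big(\log(2+\frac{nC^2}{\eta\tau})\big)$ for all $\eta,\tau>0$.
\end{itemize}
The output also determines the learned matrix $F^*=F(\alpha^*)$ accurately. The point $\alpha^*$ maximizes the concave function $H(\cdot,F^*)$ on $\cA$, since its gradient there is $\nabla h(\alpha^*)$. Strong convexity in $F$ then gives $\eta\|F(\alpha)-F^*\|_\Fr^2\le H(\alpha,F^*)-h(\alpha)\le\epsilon$.

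\medskip
Any solver for \eqref{eq:qp} may be used. To obtain a concrete cost, we use that of \citet{lsz}. Let $\omega$ be the exponent of matrix multiplication and $\omega'$ its dual exponent, and put $\bar\omega=\max\{\omega,\frac{5-\omega'}2,\frac{13}6\}$. The bounds $\omega<2.373$ and $\omega'\ge0.31$ already give $\bar\omega<2.38$.

\begin{corollary}\label{cor:time}
An $\epsilon$-optimal point can be computed in an expected number
\[
\sqrt{1+\cN(\alpha^*)}\;n^{\bar\omega+o(1)}\Lambda^{O(1)}
\]
of operations. If $\eta\tau=\Omega(\kappa\|\alpha^*\|_2^2)$ with $\tau>0$, or if $\tau=0$, then $n^{\bar\omega+o(1)}\Lambda^{O(1)}$ operations suffice.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

\noindent{\bf Remark:} Any smaller exponent would carry over to the kernel SVM. Let $\tau\le1$ and expand $\|M_+\|_\Fr^2$ at $M=\one\one^\top-\theta I$, where $M_+=(1-\theta/n)\one\one^\top$. For $\alpha\in\cA$ this gives
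\[
0\le P(\alpha)-P(0)-\tfrac12\big(1-\tfrac\theta n\big)\alpha^\top Q\alpha\le\eta\|\Gamma(\alpha)\|_\Fr^2\le\frac{(\kappa nC^2)^2}{16\eta}.
\]
So for $\eta\ge(\kappa nC^2)^2/\epsilon$, an $\epsilon$-optimal point solves the SVM dual with Gram matrix $(1-\theta/n)K$ to accuracy $2\epsilon$. The value of $\eta$ enters $\Lambda$ only through its logarithm.

\section{DANK Model in SVR}\label{sec:svr}

In support vector regression (SVR), the variable is $\tilde\alpha=(\hat\alpha,\check\alpha)\in[0,C]^{2n}$, with the usual constraint $\one^\top(\hat\alpha-\check\alpha)=0$. Up to a constant, eliminating $F$ leaves the objective $P(\hat\alpha-\check\alpha)+c^\top\tilde\alpha$. Here $P$ is defined with $Q=K$, and $c=(\varepsilon\one-y,\ \varepsilon\one+y)$ for real targets $y$ and tube width $\varepsilon$. The constant given by \citet[Section~5]{liu} is $2\kappa(n+9nC^2\|K\|_\Fr/(4\eta))$.

\begin{theorem}
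The SVR objective has a $2L_\star$-Lipschitz gradient on $[0,C]^{2n}$. Theorem~\ref{thm:main} and the first bound of Corollary~\ref{cor:time} hold for it, with $\alpha^*=\hat\alpha^*-\check\alpha^*$, with $\mu_0=5000C(1+\|c\|_1)/\eta$, and with $\Lambda+\log(1+\|c\|_1)$ in place of $\Lambda$.
\end{theorem}
\begin{proof}
The linear map $\tilde\alpha\mapsto\hat\alpha-\check\alpha$ has norm $\sqrt2$ and sends $[0,C]^{2n}$ into $[-C,C]^n$, so Theorem~\ref{thm:lip} gives the first claim. Lemma~\ref{lem:sc} is preserved by composition with a linear map and by a change of the linear term in $f_\mu$. The remaining proofs allow singular Hessians. They use the linear term only to bound the initial error, now by $C\|c\|_1$, and the size of the subproblem data. The feasible set has the form of $\cA$ in $2n$ variables.
\end{proof}

\section{Conclusion}\label{sec:concl}

We determined the sharp smoothness constant of the DANK objective, proved an explicit growth bound, and reduced training to a short sequence of SVM-type quadratic programs. Under the recommended scaling, the length of this sequence is logarithmic in both $n$ and $1/\epsilon$, for every Gram matrix. When $\eta\tau$ is small but positive and the spectrum of $K$ decays slowly, $\cN_K$ can be of order $n$. Our iteration bound then only matches general path following, and we leave its improvement in that range open.

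\appendix

\section{Proofs for the Curvature Bounds}

\subsection{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

Let $W=K\odot K$ and $\alpha^2=\alpha\odot\alpha$. The objective for $\tau=0$ is
\begin{equation}\label{eq:q}
q(\alpha)=\eta\|A(\alpha)\|_\Fr^2-\one^\top\alpha-\eta n^2=\tfrac12\alpha^\top Q\alpha+\frac{(\alpha^2)^\top W\alpha^2}{16\eta}-\one^\top\alpha .
\end{equation}
If $z_k$ are the singular values of $Z(\alpha)$, then $q-f=\eta\sum_k\chi(z_k)$ with $\chi(z)=z^4-(z^2-\theta)_+^2$. The function $\chi$ is even. It is convex because $\chi'(z)=4\min\{z^3,\theta z\}$ is nonnegative and nondecreasing for $z\ge0$. The sum of an even convex function over the singular values is a convex function of the matrix \citep{lewis}. Since $Z$ is affine, $q-f$ is convex. Hence, almost everywhere,
\begin{equation}\label{eq:hq}
0\preceq\nabla^2f(\alpha)\preceq\nabla^2q(\alpha)=Q+\frac{\diag(W\alpha^2)+2D_\alpha WD_\alpha}{4\eta}.
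\end{equation}
The $i$-th row sum of $W$ is $(K^2)_{ii}\le\kappa\|K\|_2$. As $W$ is symmetric with nonnegative entries, also $\|W\|_2\le\kappa\|K\|_2$. Thus $\nabla^2q\preceq L_\star I$ on $[-C,C]^n$. The map $\nabla f$ is locally Lipschitz, and its Jacobian has norm at most $L_\star$ almost everywhere on this cube. It is therefore $L_\star$-Lipschitz there.

For the lower bound, we have $Q=\kappa\one\one^\top$, $\|K\|_2=\kappa n$, and $t\one\in\cA$ for $0\le t\le C$. Along this segment,
\[
P(t\one)=\eta\Big(n-\theta+\frac{n\kappa t^2}{4\eta}\Big)^2,\qquad
\frac1{\|\one\|_2^2}\frac{d^2}{dt^2}f(t\one)=\kappa(n-\theta)+\frac{3n\kappa^2t^2}{4\eta}.
\]
As $t\to C$, the last expression tends to $L_\star-\kappa\theta\ge(1-\theta/n)L_\star$. \qed

\subsection{Proof of Theorem~\ref{thm:growth}}\label{app:growth}

Let $F,A,Z,g$ denote the values at $\beta$, and let $\delta=\alpha-\beta$. Then $Z(\alpha)=Z+\dot Z$ with $\dot Z=[\,0,\ D_\delta B\,]$. Put $v_i=(F^2)_{ii}$ and $w_i=\theta F_{ii}$. Since $F^2+\theta F=AF\preceq A^2$,
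\begin{equation}\label{eq:vw}
v_i+w_i=(AF)_{ii}\le n\rho^2 .
\end{equation}
We evaluate \eqref{eq:P} at $S=(I+D_e)F(I+D_e)$, where
\[
e_i=\frac{g_i\delta_i}{16\eta n\rho^2}.
\]
From $|g_i|\le n\rho\kappa C$ and $|\delta_i|\le C$ we get $|e_i|\le\kappa C^2/(16\eta\rho)\le1/4$.

Apply $\|U\|_\Fr^2\ge2\langle U,V\rangle-\|V\|_\Fr^2$ with $U=F^{1/2}(I+D_e)(Z+\dot Z)$ and $V=F^{1/2}Z$. Using \eqref{eq:vw} and $(\dot ZZ^\top F)_{ii}=g_i\delta_i/(4\eta)$, we obtain
\[
2\eta\langle S,A(\alpha)\rangle\ge2\eta\langle F,A\rangle+4\eta\sum_ie_i(v_i+w_i)+\sum_i(1+e_i)g_i\delta_i .
\]
For the other two terms, $\theta\tr S=\sum_i(1+e_i)^2w_i$, and the arithmetic-geometric mean inequality gives
\[
\|S\|_\Fr^2=\sum_{i,j}F_{ij}^2(1+e_i)^2(1+e_j)^2\le\sum_i(1+e_i)^4v_i .
\]
Now subtract $P(\beta)=2\eta\langle F,A\rangle-\eta\sum_i(2w_i+v_i)$ and $g^\top\delta$. The terms $4\eta e_i(v_i+w_i)$ cancel, which leaves
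\begin{align*}
P(\alpha)-P(\beta)-g^\top\delta
&\ge\sum_i\Big[e_ig_i\delta_i-\eta e_i^2\big(2w_i+(6+4e_i+e_i^2)v_i\big)\Big]\\
&\ge\sum_i\big[e_ig_i\delta_i-8\eta n\rho^2e_i^2\big]=\sum_i\frac{g_i^2\delta_i^2}{32\eta n\rho^2}.
\end{align*}
This is \eqref{eq:lower}.

Next take $\beta=\alpha^*$ and $\alpha\in\cA$. By $y^\top\delta=0$ and \eqref{eq:kkt}, we have $\nabla f(\alpha^*)^\top\delta=\sum_i|c_i||\delta_i|$. Hence
\[
f(\alpha)-f(\alpha^*)\ge\sum_i\Big(\frac{|c_i|}{C}+\frac{g_i^2}{32\eta n\rho^2}\Big)\delta_i^2 .
\]
Since $|c_i|+|g_i|\ge|1-by_i|\ge m$, one of $|c_i|$ and $|g_i|$ is at least $m/2$. This proves \eqref{eq:growth}. In the bias-free model, \eqref{eq:kkt} holds with $b=0$ and the same argument applies. \qed

\medskip\noindent{\bf Remark:} The coefficient in \eqref{eq:lower} is optimal up to a factor $4\rho^2$. Take $\tau=0$, $Q=\kappa\one\one^\top$, $\beta=t\one$ with $0<t<C$, and $\delta\perp\one$. Then $g_i\ge\kappa nt$, and \eqref{eq:hq} gives $\frac12\delta^\top\nabla^2q(\beta)\delta=\kappa^2nt^2\|\delta\|_2^2/(8\eta)\le\sum_ig_i^2\delta_i^2/(8\eta n)$.

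\section{Proofs for the Path-following Algorithm}

\subsection{Proof of Lemma~\ref{lem:sc}}\label{app:sc}

\emph{Derivatives.} We have $A(\alpha+t\delta)=A+t\dot A+t^2\dot Z\dot Z^\top$ and $p_\mu'=2x_\mu$. From $r_k^2-r_l^2=(a_k-a_l)(a_k+a_l-2\theta)$, the divided difference of $x_\mu$ at $(a_k,a_l)$ is $(x_k+x_l)/(r_k+r_l)$. When $a_k=a_l$, this expression equals $x_\mu'(a_k)$. The Daleckii--Krein formula for the derivative of a matrix function \citep[Theorem~V.3.3]{bhatia} therefore gives
\begin{align}
\nabla\varphi_\mu(\alpha)^\top\delta&=\frac1\mu\sum_kx_k\dot A_{kk}-\frac{\one^\top\delta}{2\eta\mu}=\frac{\delta^\top\big((X\odot Q)\alpha-\one\big)}{2\eta\mu},\label{eq:grad}\\
\|\delta\|_{\alpha,\mu}^2&=\frac2\mu\sum_kx_k\|\dot Z^\top u_k\|_2^2+\frac1\mu\sum_{k,l}\frac{x_k+x_l}{r_k+r_l}\dot A_{kl}^2 .\label{eq:hess}
\end{align}
In particular, $\varphi_\mu$ is convex.

\emph{Part (a).} For symmetric $S$ with $S+\theta I\succ A(\alpha)$, let
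\[
\Psi(\alpha,S)=\frac{\|S\|_\Fr^2}{2\mu}-\log\det(S+\theta I-A(\alpha))
=\frac{\|S\|_\Fr^2}{2\mu}-\log\det\begin{pmatrix}S+\theta I&Z(\alpha)\\Z(\alpha)^\top&I\end{pmatrix}.
\]
This is a convex quadratic plus $-\log\det$ of an affine map, so it is self-concordant \citep{nn}. Since $X+\theta I-A=s_\mu(A)=\mu X^{-1}$, its gradient in $S$ vanishes at $S=X$. The value there is $\sum_k(x_k^2/(2\mu)-\log s_k)$. The function $x_\mu^2/(2\mu)-\log s_\mu$ has derivative $(x_\mu'-s_\mu')/s_\mu=1/s_\mu=p_\mu'/(2\mu)$. Hence $\Psi(\alpha,x_\mu(A(\alpha)))$ and $\varphi_\mu(\alpha)$ differ by an affine function.

Consider the curve $z(t)=(\alpha+t\delta,\ x_\mu(A(\alpha+t\delta)))$. Along it, $D\Psi[(0,E)]=0$ for every symmetric $E$. Differentiating this identity gives $D^2\Psi[z',(0,E)]=0$. Since $z''$ has the form $(0,E)$, it follows that
\[
(\Psi\circ z)''=D^2\Psi[z',z'],\qquad(\Psi\circ z)'''=D^3\Psi[z',z',z'] .
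\]
So $\varphi_\mu$ inherits the self-concordance inequality from $\Psi$.

\emph{Part (b).} The coefficients $x_k/\mu=1/s_k$ and $1/(r_k+r_l)$ in \eqref{eq:hess} increase as $\mu$ decreases. This proves the comparison of norms.

Since $\dot A_{kk}=2(Z^\top u_k)^\top(\dot Z^\top u_k)$ and $\|Z^\top u_k\|_2^2=a_k$, we have
\[
\dot A_{kk}^2\le4a_k\|\dot Z^\top u_k\|_2^2 .
\]
In particular, $\dot A_{kk}=0$ when $a_k=0$. Keep only the terms $k=l$ in the second sum of \eqref{eq:hess}, and use $x_k/\mu=1/s_k\ge1/r_k$. Then
\[
\|\delta\|_{\alpha,\mu}^2\ge\sum_{k:\,a_k>0}\frac{\dot A_{kk}^2}{r_k}\Big(\frac1{2a_k}+\frac1{r_k}\Big)\ge\sum_{k:\,a_k>0}\Big(\frac{\dot A_{kk}}{r_k}\Big)^2\,\frac{r_k+a_k}{2a_k}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
\sum_k\frac{|\dot A_{kk}|}{r_k}\le\sqrt{2\nu_\mu(\alpha)}\;\|\delta\|_{\alpha,\mu}.
\end{equation}
By \eqref{eq:grad}, the left side of \eqref{eq:drift} equals $\big|\sum_k(x_\mu(a_k)-x_{\mu'}(a_k))\dot A_{kk}\big|/\mu'$. Finally,
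\[
0\le x_\mu(a_k)-x_{\mu'}(a_k)=\frac{2(\mu-\mu')}{r_\mu(a_k)+r_{\mu'}(a_k)}\le\frac{2\gamma\mu'}{r_k},
\]
so \eqref{eq:drift} follows from \eqref{eq:key}. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Let $\psi_-(t)=t-\log(1+t)$ and $\psi_+(t)=-t-\log(1-t)$. With $t=\|\delta\|_{\alpha,\mu}$, self-concordance gives
\begin{equation}\label{eq:sc}
\psi_-(t)\le\varphi_\mu(\alpha+\delta)-\varphi_\mu(\alpha)-\nabla\varphi_\mu(\alpha)^\top\delta\le\psi_+(t),
\end{equation}
where the upper bound requires $t<1$ \citep[Theorems~4.1.7 and 4.1.8]{nes04}. These inequalities concern only the restriction to a line, so singular Hessians are allowed. (If $t=0$, that restriction is affine.) We use the elementary facts that $\psi_-(t)\ge t^2/3$ and $\psi_+(t)\le t^2$ on $[0,\frac12]$, that $\psi_-(t)>t/6$ for $t\ge\frac12$, and that $\psi_-(t)-\lambda t\ge-\psi_+(\lambda)$ for $t\ge0$ and $0\le\lambda<1$.

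We first claim that if $\Delta_\mu(\alpha)\le\lambda^2$ with $0<\lambda\le\frac12$, then
\begin{equation}\label{eq:slope}
\nabla\varphi_\mu(\alpha)^\top\delta\ge-2\lambda\max\{\lambda,\|\delta\|_{\alpha,\mu}\}\qquad\text{whenever }\alpha+\delta\in\cA .
\end{equation}
If $t\le\lambda$, the upper bound in \eqref{eq:sc} gives $\nabla\varphi_\mu(\alpha)^\top\delta\ge-\lambda^2-t^2\ge-2\lambda^2$. If $t>\lambda$, apply this to the feasible displacement $(\lambda/t)\delta$.

\emph{Part (a).} Let $\mu'=\mu/(1+\gamma)$, $\alpha+\delta\in\cA$ and $t'=\|\delta\|_{\alpha,\mu'}$. We have $\gamma\le1/50$ and $\gamma\sqrt{\nu_\mu(\alpha)}\le1/50$. Lemma~\ref{lem:sc}(b) and \eqref{eq:slope} with $\lambda=0.01$ give
\[
\nabla\varphi_{\mu'}(\alpha)^\top\delta\ge-1.02\cdot0.02\,(0.01+t')-\frac{2\sqrt2}{50}\,t'\ge-0.08\,t'-0.0003 .
\]
By \eqref{eq:sc} for $\mu'$,
\[
\varphi_{\mu'}(\alpha+\delta)-\varphi_{\mu'}(\alpha)\ge-\psi_+(0.08)-0.0003\ge-0.0067>-\tfrac1{144}.
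\]

\emph{Part (b).} Use \eqref{eq:slope} with $\lambda=1/12$. Every feasible displacement with $t>\frac12$ satisfies
\[
\varphi_\mu(\alpha+\delta)-\varphi_\mu(\alpha)\ge\psi_-(t)-t/6>0,\qquad\cM(\alpha+\delta)\ge t^2-t/6>\tfrac16 .
\]
Let $\beta$ minimize $\varphi_\mu$ on $\cA$. The first inequality shows that $t_\beta=\|\beta-\alpha\|_{\alpha,\mu}\le\frac12$. Since $\cM(\alpha^+)\le\cM(\alpha)+10^{-5}=10^{-5}$, the second shows that $\|\alpha^+-\alpha\|_{\alpha,\mu}\le\frac12$. The lower bound in \eqref{eq:sc} gives $\nabla\varphi_\mu(\alpha)^\top(\beta-\alpha)\le-\Delta_\mu(\alpha)-t_\beta^2/3$. The upper bound then gives
\begin{align*}
\varphi_\mu(\alpha^+)-\varphi_\mu(\alpha)\le\cM(\alpha^+)&\le\cM\big(\alpha+\tfrac16(\beta-\alpha)\big)+10^{-5}\\
&\le-\tfrac16\Delta_\mu(\alpha)-\tfrac1{18}t_\beta^2+\tfrac2{36}t_\beta^2+10^{-5},
\end{align*}
which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

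\emph{The invariant.} We show that $\Delta_\mu(\alpha)\le10^{-4}$ whenever the loop condition is tested. The function $f_\mu(\alpha)+\one^\top\alpha$ is convex and even, so it is smallest at $0$. Hence $\Delta_{\mu_0}(0)\le nC/(2\eta\mu_0)=10^{-4}$. After an update of $\mu$, Lemma~\ref{lem:step}(a) gives $\Delta_\mu(\alpha)\le1/144$. Each Newton step preserves this bound by Lemma~\ref{lem:step}(b), and after $30$ steps
\[
\Delta_\mu(\alpha)\le(5/6)^{30}/144+6\cdot10^{-5}<10^{-4}.
\]

\emph{Accuracy.} Put
\[
\ell_\mu(\alpha)=\sum_k\int_0^{\lambda_k(A(\alpha))}\frac{du}{r_\mu(u)} .
\]
The derivative of $p_\mu-p_0$ is $r_\mu-r_0=4\mu/(r_\mu+r_0)$, which lies between $2\mu/r_\mu$ and $4\mu/r_\mu$. Therefore
\begin{equation}\label{eq:err}
2\eta\mu\,\ell_\mu\le f_\mu-f\le4\eta\mu\,\ell_\mu .
\end{equation}
Also $\ell_\mu(\alpha^*)\le\tr A(\alpha^*)/(2\sqrt\mu)\le n\rho/(2\sqrt\mu)$. At termination $\mu\le\mu_{\rm end}\le1$, so
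\[
f(\alpha)\le f_\mu(\alpha)\le f_\mu(\alpha^*)+2\cdot10^{-4}\eta\mu\le f(\alpha^*)+3\eta n\rho\sqrt\mu\le f(\alpha^*)+\epsilon .
\]

\emph{Number of steps.} Each pass of the loop lowers $\log\mu$ by at least $\gamma/2\ge1/(100\sqrt{2+\nu_\mu(\alpha)})$, and $\log(\mu_0/\mu_{\rm end})\le O(\Lambda)$. It remains to bound $\nu_\mu(\alpha)$ at the start of a pass. By \eqref{eq:nu} and Lemma~\ref{lem:dim}, it is at most $\cN_K$.

For the second bound, note that $r_\mu$ is $1$-Lipschitz, so $r_\mu(u)\le r_\mu(a)+a$ on $[0,a]$. Thus $\nu_\mu(\alpha)\le\ell_\mu(\alpha)$. By \eqref{eq:err}, the invariant, and $f(\alpha)\ge f(\alpha^*)$,
\[
2\eta\mu\,\ell_\mu(\alpha)\le f_\mu(\alpha)-f(\alpha)\le f_\mu(\alpha^*)+2\eta\mu-f(\alpha^*)\le2\eta\mu\big(1+2\ell_\mu(\alpha^*)\big).
\]
Consider a positive eigenvalue $a$ of $A(\alpha^*)$. If $a\le\theta/2$, it contributes at most $2a/\theta$ to $\ell_\mu(\alpha^*)$ and exactly $a/\theta$ to $\cN(\alpha^*)$. If $a>\theta/2$, it contributes at least $\frac12$ to $\cN(\alpha^*)$. Its contribution to $\ell_\mu(\alpha^*)$ is at most the integral of $1/r_\mu$ over the interval of length $n\rho$ centered at $\theta$. This integral is $2\,\mathrm{arcsinh}(n\rho/(4\sqrt\mu))=O(\Lambda)$, because $\mu>\mu_{\rm end}$. Hence $\nu_\mu(\alpha)=O(1+\Lambda\,\cN(\alpha^*))$, and the bound on $N$ follows.

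\emph{Computing the gradient and $\hat\nu$.} Inside the loop, $|\log\mu|=O(\Lambda)$. The matrix $R=r_\mu(A)$ has eigenvalues between $\underline r=2\sqrt\mu$ and $\bar r=n\rho+\theta+2\sqrt\mu$, and its square $(A-\theta I)^2+4\mu I$ is explicit. Run Heron's iteration
\[
R_0=\bar rI,\qquad R_{j+1}=\tfrac12(R_j+R_j^{-1}R^2).
\]
All iterates are functions of $A$, and for scalars $z\ge r>0$ we have $r\le\frac12(z+r^2/z)\le\frac12(z+r)$. So for any prescribed $\xi=e^{-O(\Lambda)}$, $O(\Lambda)$ iterations give $\tilde R$ with $R\preceq\tilde R\preceq R+\xi I$.

The matrix $\tilde X=\frac12(\tilde R+A-\theta I)$ has eigenvalues $\tilde x_k\in[x_k,x_k+\xi]$. For small enough $\xi$, the following hold.
\begin{itemize}
\item $\tilde x_k\le1.1x_k$, because $x_k\ge\mu/\bar r$.
\item $\hat\nu=2+\tr A(\tilde R+A)^{-1}$ is admissible, because the trace lies in $[\nu_\mu(\alpha)-n\xi/\underline r,\ \nu_\mu(\alpha)]$.
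\item Replacing $X$ by $\tilde X$ in \eqref{eq:grad} changes $\cM$ on $\cA$ by at most $\xi\kappa n^2C^2/(2\eta\mu)\le10^{-5}/3$.
\end{itemize}
It thus suffices to minimize the perturbed model to accuracy $10^{-5}/3$.

\emph{Computing $G$.} We separate the indices in $1/(r_k+r_l)$ by the identity
\[
\int_0^\infty\frac{t^2\,dt}{(r_k^2+t^2)(r_l^2+t^2)}=\frac{\pi}{2(r_k+r_l)} .
\]
Let $t_j=\underline r\,e^{j/30}/100$, let $J=O(\Lambda)$ be the first index with $t_J\ge100\bar r$, and put
\[
w_{kl}=\frac1{30}\sum_{j=0}^{J-1}\frac{t_j^3}{(r_k^2+t_j^2)(r_l^2+t_j^2)} .
\]
The integrand is at most $1/\max\{r_k,r_l,t\}^2$, so each of the ranges $t<t_0$ and $t>t_J$ contributes at most $0.02/(r_k+r_l)$. After the change of variable to $\log t$, the integrand has logarithmic derivative in $[-1,3]$. So $w_{kl}$ is within a factor $e^{0.1}$ of the integral over $[t_0,t_J]$. It follows that $1\le(r_k+r_l)w_{kl}\le1.8$.

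With $V_j=(R^2+t_j^2I)^{-1}$, define the symmetric matrix $G$ by
\[
\delta^\top G\delta=\frac2\mu\Big[\langle\tilde X,\Gamma(\delta)\rangle+\frac1{30}\sum_{j=0}^{J-1}t_j^3\,\tr\big(\tilde XV_j\dot AV_j\dot A\big)\Big].
\]
In the eigenbasis of $A$, this is \eqref{eq:hess} with $\tilde x_k$ in place of $x_k$ and $w_{kl}$ in place of $1/(r_k+r_l)$. Hence $\nabla^2\varphi_\mu(\alpha)\preceq G\preceq1.98\,\nabla^2\varphi_\mu(\alpha)$.

The first term in brackets is $\delta^\top(\tilde X\odot Q)\delta/(4\eta)$. Since $\dot A=D_\delta U+U^\top D_\delta$ with $U=QD_\alpha/(4\eta)$, each trace splits into four terms of the form
\[
\tr(D_\delta M_1D_\delta M_2)=\delta^\top(M_1\odot M_2^\top)\delta .
\]
Here $M_1$ and $M_2$ are products of at most four of the matrices $\tilde X,V_j,U,U^\top$. So $G$ is assembled with $O(\Lambda)$ matrix operations. \qed

\subsection{Proof of Corollary~\ref{cor:time}}\label{app:time}

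We use the following result.

\begin{proposition}[{\citealp[Theorems~1.1, 4.2 and C.3]{lsz}}]\label{prop:lsz}
Consider $\min\{c^\top z:Ez=0,\ z\in\prod_i\mathcal K_i\}$ in $O(n)$ variables, where $E$ has full row rank. Suppose each $\mathcal K_i$ is a compact convex set of dimension $O(1)$. Suppose it is given with a self-concordant barrier of parameter $O(1)$, whose gradient and Hessian cost $O(1)$ operations and whose minimizer is known. Let $\|z\|_2\le R$ on $\prod_i\mathcal K_i$. Then for $0<\xi<1$ one can find $z\in\prod_i\mathcal K_i$ with
\[
c^\top z\le\mathrm{OPT}+\xi R\|c\|_2,\qquad\|Ez\|_1\le3\xi R\sum_{i,j}|E_{ij}|
\]
in expected time $n^{\bar\omega+o(1)}\,\mathrm{polylog}(n/\xi)$.
\end{proposition}

Both the Newton subproblem \eqref{eq:qp} and the whole problem for $\tau=0$, given by \eqref{eq:q}, have the form
\begin{equation}\label{eq:gen}
\min_{\alpha\in\cA}\ p^\top\alpha+\alpha^\top G\alpha+(\alpha^2)^\top W\alpha^2 .
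\end{equation}
Here $G,W\succeq0$, the entries of $W$ are nonnegative, all data are bounded by $e^{O(\Lambda)}$, and the required accuracy is at least $e^{-O(\Lambda)}$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:dim}, it suffices to solve \eqref{eq:gen} in $n^{\bar\omega+o(1)}\Lambda^{O(1)}$ operations.

Add a sufficiently small multiple $e^{-O(\Lambda)}I$ to $G$ and $W$. Compute Cholesky factorizations $G=U^\top U$ and $W=V^\top V$ in $n^{\omega+o(1)}$ operations. For $l<u$, let
\[
\mathcal P(l,u)=\{(v,w):v^2\le w\le(l+u)v-lu\}.
\]
This set is compact and convex, and its first coordinate ranges over $[l,u]$. The logarithmic barrier of its two inequalities has parameter $2$, and is minimized at $v=(l+u)/2$, $w=v^2+(u-l)^2/8$.

Choose $M=e^{O(\Lambda)}$ that bounds $\|U\alpha\|_\infty$ on $[0,C]^n$ and $\|V\beta\|_\infty$ on $[0,C^2]^n$. Apply Proposition~\ref{prop:lsz} to
\begin{gather*}
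\min\ p^\top\alpha+\one^\top w+\one^\top w'\quad\text{s.t.}\quad v=U\alpha,\quad v'=V\beta,\quad y^\top\alpha=0,\\
(\alpha_i,\beta_i)\in\mathcal P(0,C),\qquad(v_i,w_i),\,(v_i',w_i')\in\mathcal P(-M,M).
\end{gather*}
The equality constraints are linearly independent. Every $\alpha\in\cA$ lifts to a feasible point with the same objective value as in \eqref{eq:gen}. Conversely, the returned point satisfies $\one^\top w\ge\|v\|_2^2$ and $\one^\top w'\ge\|v'\|_2^2$. It also satisfies $\|V\beta\|_2^2\ge(\alpha^2)^\top W\alpha^2$, because $\beta\ge\alpha^2$ and $W$ has nonnegative entries.

The equality residuals are at most $\xi e^{O(\Lambda)}$. So the returned $\alpha\in[0,C]^n$ has value at most $\xi e^{O(\Lambda)}$ above the optimum of \eqref{eq:gen}. To restore $y^\top\alpha=0$, scale down the coordinates of the class with the larger sum. This moves $\alpha$ by $|y^\top\alpha|\le\xi e^{O(\Lambda)}$ in $\ell_1$ norm, and the objective is $e^{O(\Lambda)}$-Lipschitz on the cube. A suitable $\xi=e^{-O(\Lambda)}$ therefore gives the required accuracy. \qed

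\end{document}
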